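# Kolmogorov's exact distribution dominates the censoring-weighted Kaplan–Meier error at every sample size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Confidence band; Kaplan–Meier estimator; Kolmogorov–Smirnov statistic; Stochastic order; Variable screening

**Abstract**

For complete data, Kolmogorov's distribution gives confidence bands that are valid at every sample size. We show that the same critical values remain valid under right censoring. Suppose that the lifetimes are independent and identically distributed, and that the censoring times are independent of them. Weight the error of the Kaplan–Meier estimator by the product-limit estimator of the censoring survival function. The two-sided supremum of this weighted error is stochastically no larger than the Kolmogorov statistic of a complete continuous sample of the same size. For continuous lifetimes, censoring may also depend on the observed past. The bound is attained, and no larger function of the estimated censoring curve can serve as the weight. As an application, we obtain fully explicit error control for Kolmogorov–Smirnov screening of ultrahigh-dimensional survival data, for fixed slices within which censoring is independent.

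## 1. Introduction

Survival studies in genomics often record thousands of covariates on fewer than a hundred patients. Following Fan and Lv (2008), such data are usually reduced by marginal screening. Mai and Zou (2015) proposed a model-free filter built from Kolmogorov–Smirnov distances. Liu et al. (2018) adapted it to censored data by comparing Kaplan–Meier curves across slices of each covariate. Each curve then rests on few observations, and very small error probabilities are needed, so finite-sample control is essential.

Without censoring, Kolmogorov (1933) supplies this control exactly. With censoring, the bands of Gillespie and Fisher (1979), Hall and Wellner (1980) and Nair (1984) are justified asymptotically, and the small-sample intervals of Fay et al. (2013) are pointwise. Liu et al. (2018) relied on the inequality of Bitouzé et al. (1999),

$$\Pr\Big(\sqrt n\,\sup_t G(t)|\widehat S(t)-S(t)|>\lambda\Big)\le 2.5\exp(-2\lambda^2+\mu\lambda).$$

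Here $G$ is the unknown censoring survival function and $\mu$ is an absolute constant, studied further by Wellner (2007). Recent bounds treat non-identically distributed data (Bladt et al., 2026) and sequential sampling (Hultberg et al., 2026; Musta and Patilea, 2026). These results do not identify a worst-case distribution. In the limit, the censoring-weighted error is known to be dominated by the supremum of a Brownian bridge (Hall and Wellner, 1980; Gill, 1983; Wellner, 2007).

We prove that, under independent censoring and with the *estimated* censoring curve as the weight, domination by the uncensored case holds exactly for every $n$. Ordinary Kolmogorov tables therefore give a guaranteed band around the Kaplan–Meier curve. The result concerns the two-sided distribution itself, so it cannot be obtained by adding two one-sided bounds. Its main ingredient is a monotonicity theorem for the uniform empirical process between two parallel lines.

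Section 2 defines the statistic and the band, and Section 3 states the main results. Section 4 applies them to screening, and Section 5 concludes. The proofs are in the Appendix.

## 2. Confidence bands via a weighted Kolmogorov–Smirnov statistic

Let $T_1,\dots,T_n$ be independent lifetimes in $(0,\infty)$ with common survival function $S$, and let $C_1,\dots,C_n\in[0,\infty]$ be censoring times. We observe $X_i=\min(T_i,C_i)$ and $\Delta_i=I(T_i\le C_i)$. Write $Y(t)=\#\{i:X_i\ge t\}$, and let $N(t)$ and $N^c(t)$ count the deaths and censorings observed in $[0,t]$. The product-limit estimators (Kaplan and Meier, 1958) are

$$\widehat S(t)=\prod_{s\le t}\Big\{1-\frac{dN(s)}{Y(s)}\Big\},\qquad \widehat G(t)=\prod_{s\le t}\Big\{1-\frac{dN^c(s)}{Y(s)-dN(s)}\Big\},$$

with $0/0=0$ and $\widehat G(0-)=1$. Thus deaths precede censorings at tied times. The products telescope to give

$$n\widehat G(t-)\widehat S(t)=Y(t)-dN(t).\tag{1}$$

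Our statistic is

$$D_n^*=\sup_{t\ge0}\widehat G(t-)\,|\widehat S(t)-S(t)|.$$

For independent uniform variables $U_1,U_2,\dots$ on $(0,1)$, Kolmogorov's statistic is

$$D_n=\sup_{0\le s\le1}\Big|\frac1n\sum_{i=1}^nI(U_i\le s)-s\Big|.$$

Let $d(n,\alpha)$ be its $1-\alpha$ quantile. The proposed band is

$$\widehat S(t)\pm\frac{d(n,\alpha)}{\widehat G(t-)},\qquad t\ge0,\tag{2}$$

intersected with $[0,1]$. It equals $[0,1]$ where $\widehat G(t-)=0$, and it reduces to Kolmogorov's band when nothing is censored.

## 3. Stochastic domination property

Either of the following conditions is sufficient.

**C1.** The vector $(C_1,\dots,C_n)$ is independent of $(T_1,\dots,T_n)$.

**C2.** $S$ is continuous, and $N$ is a counting process with unit jumps and compensator $-\int_0^tY\,d\log S$, in a filtration to which the observations are adapted.

Condition C1 allows ties and any joint law of the censoring times. Condition C2 is the usual counting process form of independent censoring (Andersen et al., 1993). It covers progressive Type II censoring and other withdrawals based on the observed past.

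**Theorem 1.** *Under C1 or C2, for all $n\ge1$ and $\epsilon>0$,*

$$\Pr(D_n^*>\epsilon)\le\Pr(D_n>\epsilon).\tag{3}$$

*Hence the band (2) contains the whole curve $S$ with probability at least $1-\alpha$. Moreover:*

*(i) Equality holds in (3) when $S$ is continuous and there is no censoring.*

*(ii) Fix $n$ and a function $\psi\ge0$. If (3) holds for all $\epsilon$ and all models satisfying C1 when the weight is replaced by $\psi\{\widehat G(t-)\}$, then $\psi(k/n)\le k/n$ for $k=1,\dots,n$.*

Part (ii) is the sense in which the weight cannot be enlarged. Theorem 1 follows from a statement about complete data.

**Theorem 2.** *For every $\rho>0$, the variables*

$$\sup_{0\le s\le1}\Big|\sum_{i=1}^m\{I(U_i\le s)-\rho s\}\Big|,\qquad m=0,1,2,\dots,$$

*are stochastically nondecreasing in $m$.*

To see the connection, note that $n\widehat G(\widehat S-S)$ is the number at risk minus $n\widehat GS$. Between censorings, this pair evolves as in a complete sample. A censoring removes one subject and preserves the ratio $\rho$ of the pair. By Theorem 2, such a step cannot increase the chance of leaving a symmetric strip.

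To prove Theorem 2, we factor the probability of staying in the strip into a one-boundary probability and a conditional probability for the other boundary. The first factor is explicit. The second is handled by a maximum principle in both endpoints of the path (Lemma 3).

## 4. An application

Consider the setting of Liu et al. (2018), with $n$ independent copies of $(X,\Delta,\mathbf Z)$ and $\mathbf Z=(Z_1,\dots,Z_p)^{\mathrm T}$. For each $j$, fix a partition of the range of $Z_j$ into $\Lambda_j\ge2$ slices of positive probability, and let $I_j$ be the slice label. Put $S_{jl}(t)=\Pr(T>t\mid I_j=l)$. The screening measure is

$$K_j=\max_{l\ne l'}\sup_{0\le t\le\tau}|S_{jl}(t)-S_{jl'}(t)|.$$

**C3.** For each $j$, $T$ and $C$ are conditionally independent given $I_j$.

This condition makes the Kaplan–Meier estimator appropriate within slices. It holds if $C$ is independent of $(T,\mathbf Z)$. It does not follow from conditional independence given $\mathbf Z$ alone.

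For $\alpha\in(0,1)$, define $\alpha_j$ by $(1-\alpha_j)^{\Lambda_j}=1-\alpha/p$. Let $[\underline S_{jl},\overline S_{jl}]$ be the band (2) at level $1-\alpha_j$, computed from the $n_{jl}$ observations in slice $l$. For an empty slice, use $[0,1]$. Set

$$\underline K_j=\max_{l\ne l'}\sup_{t\le\tau}(\underline S_{jl}-\overline S_{jl'})_+(t),\qquad \overline K_j=\max_{l\ne l'}\sup_{t\le\tau}(\overline S_{jl}-\underline S_{jl'})(t).$$

**Theorem 3.** *Under C3, for all $n$ and $p$,*

$$\Pr(\underline K_j\le K_j\le\overline K_j\text{ for all }j)\ge1-\alpha.$$

*If the slices of $Z_j$ are nonempty, then*

$$\overline K_j-\underline K_j\le\max_l\frac{4}{\widehat G_{jl}(\tau-)}\Big\{\frac{\log(2p\Lambda_j/\alpha)}{2n_{jl}}\Big\}^{1/2}.$$

On the event in Theorem 3, the set $\{j:\overline K_j\ge\delta\}$ retains every covariate with $K_j\ge\delta$, simultaneously for all $\delta$. On the same event, $\{j:\underline K_j>0\}$ contains no covariate that is independent of $T$. Neither statement involves an unknown constant, a separation condition or a lower bound on $G(\tau)$. A fused statistic is covered by treating each slicing scheme as a separate index $j$ and adding the intervals.

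## 5. Conclusion

Once the Kaplan–Meier error is weighted by the estimated censoring curve, a complete continuous sample is the least favorable case under C1 or C2, at every sample size and confidence level. Every upper bound on the tail or the moments of Kolmogorov's statistic therefore transfers to $D_n^*$.

The guarantee has a price: under censoring, the band (2) is generally conservative, and it is asymptotically at least as wide as the Hall–Wellner band. We have not proved exact domination with the true $G$ in place of $\widehat G$.

## Appendix. Proofs of theoretic results

Let $m\ge1$, $a\ge0$ and $b>0$. Put $x=a-b$ and $u=m-x$, and assume $u>0$. Let $y_1\le\dots\le y_m$ be the order statistics of a uniform sample on $[0,u]$, and set $h_i=b+m-i-y_{m+1-i}$. Then $h$ is uniform on

$$\{h:\ h_1\ge a-1,\ \ h_{i+1}\ge h_i-1\ (i<m),\ \ h_m\le b\}.$$

The $h_i$ are the post-jump heights of a path from $a$ to $b$ that rises at unit speed and makes $m$ downward unit jumps.

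Let $Q_m(a,b)>0$ be the volume of the part of this set where $\min_i h_i\ge0$. For $L>1$ and $a,b\le L$, define

$$A_m(a,b)=\Pr(\min_i h_i\ge0)=\frac{m!\,Q_m(a,b)}{u^m},\qquad B_m(a,b)=\Pr(\max_i h_i\le L-1\mid\min_i h_i\ge0).$$

The definition of $A_m$ does not involve $L$ and is used for all admissible $a,b$. Put $B_m(a,b)=0$ for $b>L$. For $a<b$, put $Q_0=1$ and $B_0=I(b\le L)$.

Let $\Sigma_r=U_1+\dots+U_r$, with density $f_r$, and let $\Sigma_0=0$. Given $\Sigma_r=a$, the last summand has mean $a/r$. Hence

$$\pi_r(a):=\Pr(\Sigma_{r-1}\le a<\Sigma_r)=(1-a/r)f_r(a).\tag{4}$$

Finally, for real $s>0$ and $\rho>0$, put

$$q_r(s,\rho)=\rho^{-r}\prod_{i=0}^{r-1}(1-i/s)_+,\qquad q_0=1.$$

The first formula below is classical (Dempster, 1959; Dwass, 1959).

**Lemma 1.** *With $\rho=u/m$,*

$$1-A_m(a,b)=\sum_{0\le k<u-b}\frac b{k+b}\binom mk\Big(\frac{k+b}u\Big)^k\Big(1-\frac{k+b}u\Big)^{m-k},\tag{5}$$

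$$1-A_m(a,b)=\sum_{r\ge1}\pi_r(a)\,q_r(m,\rho).\tag{6}$$

**Proof.** Up to a null event, $\min h_i<0$ exactly when $\#\{i:y_i\le s\}-s$ hits $-b$ at some time $s=k+b<u$. Given a hit at that time, the ballot theorem (Takács, 1967) shows that it is the first with probability $b/(k+b)$. This gives (5).

Put $j=m-k$ and $v=j-a$. The corresponding term of (5) equals

$$\binom mjv^ju^{-m}\{(u-v)^k-k(u-v)^{k-1}\}.$$

Its coefficient of $u^{-r}$ is $\binom mr\binom rj(-1)^{r-j}(j-a)^{r-1}(r-a)$. The Irwin–Hall formula states that

$$(r-1)!\,f_r(a)=\sum_{a<j\le r}(-1)^{r-j}\binom rj(j-a)^{r-1}.$$

Summing over $j$ and using (4) gives (6). □

**Lemma 2.** *For fixed $x<m$, the ratio $A_{m+1}(b+x,b)/A_m(b+x,b)$ is nondecreasing in $b$ and is at most 1.*

**Proof.** Write $q_r=q_r(m,u/m)$ and $\omega_{m,r}=q_r-q_{r+1}=q_r(r-x)/u$. Summation by parts in (6) gives

$$A_m(b+x,b)=\sum_{r\ge0}\omega_{m,r}\Pr(\Sigma_r\le b+x).$$

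If $x\ge0$, the left side tends to zero as $b\downarrow0$, because it is at most $\Pr(y_1\le b)$. Subtracting this limit gives

$$A_m(b+x,b)=\sum_{r>x}\omega_{m,r}\Pr(x<\Sigma_r\le b+x),\tag{7}$$

which also holds trivially for $x<0$.

The weights in (7) are nonnegative. For $x<r<m$, increasing $r$ by one multiplies $\omega_{m+1,r}/\omega_{m,r}$ by

$$\frac{(m+1-r)u}{(m-r)(u+1)}\ge1.$$

Also $\omega_{m,r}=0$ for $r>m$. So the weights are totally positive of order two in $(m,r)$.

Since $f_r$ is log-concave and $U_{r+1}\ge0$, the laws of $\Sigma_r$ increase in likelihood ratio order. The probabilities in (7) are therefore totally positive of order two in $(r,b)$. Composition preserves this property (Karlin, 1968), which proves the monotonicity. The ratio equals 1 for large $b$. □

**Lemma 3.** *$B_m(a,b)$ is nonincreasing in $a$ and in $b$, and $B_{m+1}(a,b)\le B_m(a,b)$ whenever $m+b-a>0$.*

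**Proof.** The polytope defining $Q_m$ is closed under coordinatewise maxima and minima. Under the uniform law on such a set, increasing events are positively correlated (Karlin and Rinott, 1980). Raising $a$ conditions on an increasing event, and lowering $b$ conditions on a decreasing event. This proves the first assertion.

We prove the second by induction on $m$. The case $m=0$ is immediate. By continuity we may assume that $L$ is not an integer. For $m\ge1$ neither side depends on $a\in[0,1]$. It therefore suffices to show that $E_m=B_{m+1}-B_m\le0$ on

$$\Omega=\{(a,b):1\le a\le L,\ 0<b\le L,\ u=m+b-a>0\}.$$

Suppose that $\sup_\Omega E_m>0$. We first show that this supremum is attained. The function $E_m$ is continuous on $\Omega$, and a limit point $(a_0,b_0)$ outside $\Omega$ is of one of three kinds.

(a) $u=0$ and $a_0<L$. Since $h_i\le a+u-1$ for all $i$, we have $B_m=1$ near this point.

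(b) $u=0$ and $a_0=L$. Then $b_0=L-m>0$, and $B_{m+1}$ tends to $B_{m+1}(L,b_0)=0$.

(c) $u>0$ and $b_0=0$. Conditioning on the last coordinate, which lies in $[0,b]$, shows that $E_m$ tends to $E_{m-1}(a_0,1)\le0$.

In each case $\limsup E_m\le0$. So $E_m$ has a positive maximum at some $(a,b)\in\Omega$, and $a<L$ there.

Below, $\partial_a$ is a right derivative and $\partial_b$ is a left derivative. Define

$$\gamma_m=-\partial_a\log Q_m=\frac{Q_{m-1}(a-1,b)}{Q_m(a,b)}>0,\qquad \beta_m=\partial_b\log Q_m=\frac{Q_{m-1}(a,b+1)}{Q_m(a,b)}>0.$$

The volume $Q_mB_m$ satisfies the same differentiation formulas as $Q_m$. Hence

$$\partial_aB_m=\gamma_m\{B_m-B_{m-1}(a-1,b)\},\qquad \partial_bB_m=\beta_m\{B_{m-1}(a,b+1)-B_m\}.$$

Subtracting these equations from their versions for $m+1$ gives

$$\partial_aE_m=\gamma_{m+1}\{E_m-E_{m-1}(a-1,b)\}+\Big(\frac{\gamma_{m+1}}{\gamma_m}-1\Big)\partial_aB_m,\tag{8}$$

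$$\partial_bE_m=\beta_{m+1}\{E_{m-1}(a,b+1)-E_m\}+\Big(\frac{\beta_{m+1}}{\beta_m}-1\Big)\partial_bB_m.\tag{9}$$

The functions $Q_m$ and $Q_{m+1}$ are continuously differentiable for $a\ge1$. By Lemma 2, $Q_{m+1}/Q_m$ is nondecreasing when $a$ and $b$ increase together. Thus

$$(\gamma_m-\gamma_{m+1})+(\beta_{m+1}-\beta_m)\ge0,$$

so at least one bracket is nonnegative.

At the maximum we have $E_m>0$, while $E_{m-1}\le0$, $\partial_aB_m\le0$ and $\partial_bB_m\le0$. If $\gamma_{m+1}\le\gamma_m$, then (8) gives $\partial_aE_m>0$, and increasing $a$ increases $E_m$. If $\beta_{m+1}\ge\beta_m$, then (9) gives $\partial_bE_m<0$, and decreasing $b$ increases $E_m$. Both contradict maximality. □

Two more lemmas deal with the one-boundary factor.

**Lemma 4.** *For $r\ge2$ and $0<a<r$,*

$$\pi_{r+1}(a)\ge\Big(\frac{2a}{r+1}-\frac12\Big)f_r(a).$$

**Proof.** The function $g(t)=f_r(a-t)/f_{r+1}(a)$ is a log-concave density on $[0,1]$ with mean $\mu=a/(r+1)$. By (4), the claim is that

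$$(1-\mu)/g(0)-2\mu+\tfrac12\ge0.\tag{10}$$

Choose $z\in\mathbb R$ so that $g_0(t)=g(0)e^{-zt}$ is a density on $[0,1]$. The function $\log(g/g_0)$ is concave and vanishes at 0, so $g-g_0$ can change sign only from positive to negative. Hence $g_0$ has mean at least $\mu$, and it suffices to prove (10) for $g_0$.

For $z=0$ there is equality. Otherwise the left side of (10) is $J(z)/\{2z^2(e^z-1)\}$, where

$$J(z)=e^z(z^2-2z-2)-2e^{-z}+3z^2+2z+4.$$

The function $J$ and its first four derivatives vanish at 0, and

$$J^{(5)}(z)=e^z(z^2+8z+8)+2e^{-z}>0.$$

Indeed, the quadratic is positive for $z\ge-1$. For $z<-1$ it is at least $-8$, and $8e^z<2e^{-z}$. So $J(z)$ has the sign of $z$, which proves (10). □

**Lemma 5.** *Let $0<\rho<1$ and $c\ge(m+1)(1-\rho)+2\rho$. Then*

$$A_{m+1}\{c+(m+1)(1-\rho),c\}\le A_m\{c+m(1-\rho),c\}.$$

**Proof.** For real $s\in[m,m+1]$, write $u=\rho s$, $x=(1-\rho)s$ and $a=c+x$. Let $u',x',a'$ be their values at $s=m+1$. The hypothesis implies $c\ge2$ and $a'\le2c$.

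*Case 1: $u'-c\le4ca'$.* We show that each term of (5) increases. Fix $k<\rho m-c$ and put $\lambda=(k+c)/\rho\in(k,m)$. The logarithmic derivative of $\binom sk(\lambda/s)^k(1-\lambda/s)^{s-k}$ in $s$ is

$$\Big\{\sum_{i=0}^{k-1}\frac1{s-i}-\log\frac s{s-k}\Big\}+\Big\{\frac v{1-v}+\log(1-v)\Big\},\qquad v=\frac{\lambda-k}{s-k}.$$

The first bracket is at least $-k/\{2s(s-k)\}$, by the trapezoidal rule. The second is at least $v^2/\{2(1-v)\}$, by its power series. So the derivative is nonnegative if

$$(\lambda-k)^2\ge k(1-\lambda/s).$$

It is enough to check this at $s=m+1$. There $u'(\lambda-k)=(k+c)a'+(u'-k-c)c$, and therefore

$$u'^2(\lambda-k)^2\ge4ca'(k+c)(u'-k-c)\ge(u'-c)(k+c)(u'-k-c)\ge u'k(u'-k-c).$$

This is the required inequality. Any additional term of (5) at $m+1$ is nonnegative.

*Case 2: $u'-c>4ca'$.* Since $m+1=u'-c+a'$, we have $m>4ca'$. In particular $1-\rho<1/8$, and for $s\in[m,m+1]$,

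$$s>2a^2,\qquad s>8a,\qquad 2x\le a-2\rho\le a-\tfrac32.\tag{11}$$

By (6), it suffices to show that the continuous function $V(s)=\sum_r\pi_r(a)q_r(s,\rho)$ is nondecreasing on $[m,m+1]$.

Let $m<s<m+1$. For $r\le m+1$ put $H_r=\sum_{i=0}^{r-1}i/(s-i)$, and put $H_{m+2}=0$. Then

$$s\,\partial_sq_r=q_rH_r,\qquad uq_{r+1}=(s-r)_+q_r,\qquad \pi_r'=f_{r-1}-f_r.$$

Only indices $r>a>2$ contribute, and

$$suV'(s)=\sum_r\pi_rq_r\,uH_r-x\sum_rf_r\,u(q_r-q_{r+1}).$$

Split the first sum into two halves, shift the index in one half, and use $u(q_r-q_{r+1})\le(r-x)q_r$. This gives

$$4suV'(s)\ge\sum_{a<r\le m+1}f_rq_r\Big\{\frac{2(r-a)}r\,uH_r+\frac{2\pi_{r+1}}{f_r}(s-r)_+H_{r+1}-4x(r-x)\Big\}.\tag{12}$$

We bound the three terms in braces. Jensen's inequality with weights proportional to $i$ gives

$$uH_r\ge\binom r2\frac{s-x}{s-(2r-1)/3}\ge\binom r2,$$

because $(2r-1)/3\ge x$ by (11). So the first term is at least $(r-a)(r-1)$.

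If $r<4a-1$, then $r<s$ and $(s-r)H_{r+1}\ge\binom{r+1}2(1-r/s)$. By Lemma 4 the second term is then at least

$$\frac{r(4a-r-1)}2\Big(1-\frac rs\Big)\ge\frac{r(4a-r-1)}2-r,$$

since $r(4a-r-1)\le4a^2<2s$. If $r\ge4a-1$, the last expression is negative, so it remains a lower bound.

Finally, $x(r-x)$ increases for $x\le r/2$. Hence (11) gives $4x(r-x)\le2ar-3r-(a-3/2)^2$.

Combining these bounds, the expression in braces in (12) is at least

$$\tfrac12(r-a)^2+\tfrac12(a-2)^2+\tfrac r2+\tfrac14>0.$$

Thus $V'\ge0$. □

**Proof of Theorem 2.** Fix $c>0$. For $m\ge1$ uniform points on $[0,u]$, define

$$\Pi(m,u)=\Pr\big(|\#\{i:y_i\le s\}-s|\le c\text{ for all }s\in[0,u]\big),$$

and put $\Pi(0,u)=I(u\le c)$. We must prove that

$$\Pi\{m+1,(m+1)\rho\}\le\Pi(m,m\rho).\tag{13}$$

Write $u=m\rho$, $u'=(m+1)\rho$, $x=m-u$ and $x'=m+1-u'$. The claim is trivial if $m=0$, $c\le1/2$ or $|x'|>c$. We exclude these cases, so that $|x|<c$.

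Take $L=2c$. Then

$$\Pi(m,u)=A_m(c+x,c)\,B_m(c+x,c)=A_m(c,c-x)\,B_m(c,c-x).\tag{14}$$

The second equality follows from the volume-preserving map $h_i\mapsto L-1-h_{m+1-i}$.

*Case 1: $\rho\ge1$.* Use the second factorization in (14). By (6) with $a=c$, the factor $A$ does not increase from $m$ to $m+1$, because $q_r(m,\rho)$ is nondecreasing in $m$. By Lemma 3, neither does the factor $B$, because $c-x'\ge c-x$.

*Case 2: $\rho<1$, and either $c\ge u$ or $c\ge x'+2\rho$.* Use the first factorization. The factor $B$ does not increase, by Lemma 3. If $c\ge u$, then $A_m(c+x,c)=1$. Otherwise Lemma 5 applies to the factor $A$.

*Case 3: $\rho<1$, $c<u$ and $c<x'+2\rho$.* Let $W(w)$ be the volume of

$$\{0\le y_1\le\dots\le y_m\le w:\ k-c\le y_k\le k-1+c\text{ for all }k\}.$$

Then $\Pi(m,w)=m!\,W(w)/w^m$ when $|m-w|\le c$, and $W(u)>0$. By the Brunn–Minkowski inequality (Gardner, 2002), $W^{1/m}$ is concave where this set is nonempty. It is also nondecreasing. So there is $\kappa\ge0$ such that

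$$W(w)\le W(u)\{1+\kappa(w-u)/u\}_+^m\quad\text{for all }w.\tag{15}$$

Suppose that $\kappa\ge1$. Take $w=m-x'$, which lies in $(0,u)$ because $x<x'\le c<m$. By (15), $W(w)\le W(u)(w/u)^m$, that is, $\Pi(m,w)\le\Pi(m,u)$. Lemmas 2 and 3, applied at the fixed endpoints $(c+x',c)$, give $\Pi(m+1,u')\le\Pi(m,w)$. This proves (13).

Suppose that $\kappa<1$. Among $m+1$ admissible points, the largest lies in $[u'-(c-x'),u']$. Hence

$$\frac{u'^{\,m+1}}{(m+1)!}\Pi(m+1,u')\le W(u)\int_{u'-(c-x')}^{u'}\{1+\kappa(w-u)/u\}_+^m\,dw.$$

The integral is convex in $\kappa$. At $\kappa=1$ it is at most

$$\frac{u'^{\,m+1}}{(m+1)u^m}=\rho(1+1/m)^m.$$

At $\kappa=0$ it equals $c-x'<2\rho\le\rho(1+1/m)^m$. The same bound therefore holds for all $\kappa\in[0,1]$, and (13) follows. □

**Proof of Theorem 1.** First assume C2. Put $c=n\epsilon$, and let $\Pi$ be as above. We may assume $c>1/2$, since otherwise the right side of (3) equals 1. Note that $\Pi(m,u)=0$ when $|m-u|>c$. For $m\ge1$ and $|m-u|\le c$, the function $\Pi(m,u)$ is locally Lipschitz in $u>0$. Differentiating its volume formula gives, for almost all such $u$,

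$$u\,\partial_u\Pi(m,u)=m\{\Pi(m-1,u)-\Pi(m,u)\}.\tag{16}$$

Let $R(t)=n\widehat G(t)S(t)$, and let $\mathcal E_t$ be the event that $\widehat G(s-)|\widehat S(s)-S(s)|\le\epsilon$ for all $s\le t$. By (1), $\mathcal E_t$ says that $|Y(s)-dN(s)-R(s-)|\le c$ for all $s\le t$. For $S(t)>0$, consider

$$\xi(t)=I(\mathcal E_t)\,\Pi\{Y(t+),R(t)\}.$$

The state $(m,u)=(Y,R)$ starts at $(n,n)$ and changes in three ways.

- Between events, $m$ is constant and $du=u\,d\log S$.
- At a death, it moves to $(m-1,u)$.
- At a censoring, it moves to $(m-1,\,u(m-1)/m)$. Tied censorings are processed one at a time, after any death.

A censoring does not increase $|m-u|$, and by (13) it does not decrease $\Pi$. The strip can be left only by a death, or continuously through $u=m-c$ with $m\ge1$. In both cases $\Pi=0$ on exit. Using (16), we obtain

$$\xi(t)\ge\Pi(n,n)+\int_0^tI(\mathcal E_{s-})\big[\Pi\{Y(s)-1,R(s-)\}-\Pi\{Y(s),R(s-)\}\big]\{dN(s)+Y(s)\,d\log S(s)\}.$$

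Here $\mathcal E_{s-}=\bigcap_{v<s}\mathcal E_v$, and the integrand is taken to be zero when $Y(s)=0$. The integrand is bounded and predictable, so the integral has mean zero by C2. Therefore

$$\Pr(\mathcal E_t)\ge E\,\xi(t)\ge\Pi(n,n)=\Pr(D_n\le\epsilon).$$

Let $t$ increase to the right endpoint of the support of $T_1$. If this endpoint is finite, both $Y$ and $R$ vanish from then on, almost surely. This proves (3) under C2.

If C1 holds and $S$ is continuous, then C2 holds in the filtration that reveals all the $C_i$ at time zero. For general $S$, put $F=1-S$. Write $T_i=F^{-1}(U_i)$, with the $U_i$ independent of the censoring times, and censor $U_i$ at $F(C_i)$. Denote the estimators from this continuous sample by $\widetilde S$ and $\widetilde G$.

Since $T_i\le C_k$ exactly when $U_i\le F(C_k)$, both samples have the same ordered sequence of deaths and censorings. The factors of tied events telescope. Also, $T_i\le t$ exactly when $U_i\le F(t)$, and $F(C_k)<F(t)$ implies $C_k<t$. Hence

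$$\widehat S(t)=\widetilde S\{F(t)\},\qquad \widehat G(t-)\le\widetilde G\{F(t)-\}.$$

So $D_n^*$ is at most the corresponding statistic of the continuous sample, and (3) follows.

Part (i) is Kolmogorov's distribution-free property. For part (ii), take $S$ continuous, censor $n-k$ subjects at time zero, and leave the rest uncensored. The modified statistic is distributed as $\psi(k/n)D_k$, which is at least $\psi(k/n)/(2k)$. On the other hand, $\Pr(D_n\le\epsilon)>0$ for every $\epsilon>1/(2n)$. Thus (3) forces $\psi(k/n)\le k/n$. □

**Proof of Theorem 3.** Fix $j$ and condition on its $n$ slice labels. The subsamples are independent, and by C3 each satisfies C1 with survival function $S_{jl}$. By Theorem 1, all $\Lambda_j$ bands cover with probability at least $(1-\alpha_j)^{\Lambda_j}=1-\alpha/p$. On that event, $\underline K_j\le K_j\le\overline K_j$. A union bound over $j$ proves the first assertion.

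Let $e=\max_l d(n_{jl},\alpha_j)/\widehat G_{jl}(\tau-)$. Both limits lie within $2e$ of the plug-in estimate of $K_j$. Massart (1990) proved that $\Pr(D_n>\epsilon)\le2e^{-2n\epsilon^2}$, so $d(n,\alpha)\le\{\log(2/\alpha)/(2n)\}^{1/2}$. Since $\alpha_j\ge\alpha/(p\Lambda_j)$, the second assertion follows. □

## References

Andersen, P.K., Borgan, Ø., Gill, R.D., Keiding, N., 1993. Statistical Models Based on Counting Processes. Springer, New York.

Bitouzé, D., Laurent, B., Massart, P., 1999. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. Ann. Inst. Henri Poincaré Probab. Stat. 35, 735–763.

Bladt, M., Henzi, A., van den Heuvel, B., Ziegel, J., 2026. Survival isotonic distributional regression. arXiv:2608.02914.

Dempster, A.P., 1959. Generalized $D_n^+$ statistics. Ann. Math. Statist. 30, 593–597.

Dwass, M., 1959. The distribution of a generalized $D_n^+$ statistic. Ann. Math. Statist. 30, 1024–1028.

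Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. J. R. Stat. Soc. Ser. B 70, 849–911.

Fay, M.P., Brittain, E.H., Proschan, M.A., 2013. Pointwise confidence intervals for a survival distribution with small samples or heavy censoring. Biostatistics 14, 723–736.

Gardner, R.J., 2002. The Brunn–Minkowski inequality. Bull. Amer. Math. Soc. 39, 355–405.

Gill, R.D., 1983. Large sample behaviour of the product-limit estimator on the whole line. Ann. Statist. 11, 49–58.

Gillespie, M.J., Fisher, L., 1979. Confidence bands for the Kaplan–Meier survival curve estimate. Ann. Statist. 7, 920–924.

Hall, W.J., Wellner, J.A., 1980. Confidence bands for a survival curve from censored data. Biometrika 67, 133–143.

Hultberg, B., Zachariah, D., Ribeiro, A.H., 2026. Anytime valid confidence bands for distribution functions. arXiv:2610.36149.

Kaplan, E.L., Meier, P., 1958. Nonparametric estimation from incomplete observations. J. Amer. Statist. Assoc. 53, 457–481.

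Karlin, S., 1968. Total Positivity, Vol. I. Stanford University Press, Stanford.

Karlin, S., Rinott, Y., 1980. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. J. Multivariate Anal. 10, 467–498.

Kolmogorov, A.N., 1933. Sulla determinazione empirica di una legge di distribuzione. Giorn. Ist. Ital. Attuari 4, 83–91.

Liu, Y., Zhang, J., Zhao, X., 2018. A new nonparametric screening method for ultrahigh-dimensional survival data. Comput. Statist. Data Anal. 119, 74–85.

Mai, Q., Zou, H., 2015. The fused Kolmogorov filter: A nonparametric model-free screening method. Ann. Statist. 43, 1471–1497.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1269–1283.

Musta, E., Patilea, V., 2026. Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.

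Nair, V.N., 1984. Confidence bands for survival functions with censored data: A comparative study. Technometrics 26, 265–275.

Takács, L., 1967. Combinatorial Methods in the Theory of Stochastic Processes. Wiley, New York.

Wellner, J.A., 2007. On an exponential bound for the Kaplan–Meier estimator. Lifetime Data Anal. 13, 481–496.
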